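\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Blockchain-Aided Wireless Federated Learning Under Per-Round Energy Caps: The Exact Delay--Security Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In blockchain-aided decentralized federated learning (BDFL), wireless clients pay for training and for proof-of-work mining from one energy budget. A recent formulation minimizes the average training delay while capping the energy of each client in every round. We ask how permanent the resulting ledger is under the longest-chain rule. The usual guarantee, that a block with $k$ confirmations is reverted with probability exponentially small in $k$, turns out to be unattainable against an attacker of any positive mining rate. At the minimum delay, the best reversal probability is $\Theta(k^{-2})$. Under any larger delay limit $d$, it is $\exp(-(v(d)+o(1))k^{2/3})$, and we determine $v(d)$ exactly. The converse covers all history-dependent rules for client scheduling and frequency control, and a stationary policy attains the bound against all attacks. We also prove that a single policy can guarantee $e^{-\psi(k)}$ at all large depths, for nondecreasing $\psi$, if and only if $\sum_k(\psi(k)/k)^3$ converges.
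\end{abstract}

\begin{IEEEkeywords}
Federated learning, blockchain, energy constraint, resource allocation, client scheduling, confirmation depth.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) lets edge devices train a shared model while their data stay where they were collected. Blockchain-aided decentralized FL (BDFL) also dispenses with the aggregation server. The clients train, exchange their models, and then compete in a proof of work (PoW) to record the aggregate \cite{blade,deng,li}. The ledger is meant to make the training history permanent, so that a harmful update can later be traced to its author.

Wireless clients have little energy for these tasks. Li \emph{et al.} \cite{li} therefore choose the training clients and their CPU frequencies to minimize the average delay, subject to participation rates and an energy limit. Unlike the long-term limit of Deng \emph{et al.} \cite{deng}, their limit applies \emph{in every round}. They enforce it after replacing the random mining time by one of its quantiles.

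A PoW puzzle, however, can absorb any amount of work. A client that really obeys the cap must slow down as an unlucky round drags on, and an attacker need not. This raises a question that, to our knowledge, has not been studied: \emph{under a per-round energy cap, how permanent can the ledger be, and how much training delay does permanence cost?}

We answer it in terms of the probability $\varepsilon_k$ that a block with $k$ confirmations is reverted. Our contributions are the following.
\begin{itemize}
\item We solve the delay minimization with a random mining time and a cap that holds almost surely. Every delay-optimal policy has $\varepsilon_k=\Omega(k^{-2})$. The stationary optimum has $\varepsilon_k\sim Ck^{-2}$ with an explicit constant (Theorem~\ref{th:poly}).
\item We determine the whole trade-off between delay and security (Theorem~\ref{th:main}). Above the minimum delay, the optimal $\varepsilon_k$ is $\exp(-(v(d)+o(1))k^{2/3})$, so reaching error $\varepsilon$ takes $(1+o(1))(\ln(1/\varepsilon)/v(d))^{3/2}$ confirmations. The main difficulty is to show that adapting to the history cannot improve $v(d)$.
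\item We give a policy that attains this exponent against all attacks, together with a bound that holds at every finite depth.
\item We characterize, by a series test, the decay rates that one policy can attain at all large depths at once (Theorem~\ref{th:test}).
\end{itemize}

\section{Related Work}
\subsection{Resource Allocation in BDFL}
Kim \emph{et al.} \cite{kim} optimized the block generation rate of blockchained FL for latency. The work in \cite{blade} placed training and mining on the same clients and studied how to divide their computing time. The works in \cite{deng,li} added wireless scheduling and energy limits, handled by Lyapunov optimization \cite{neely}. Both keep the mining frequency constant within a round, and neither analyzes chain reversal.

Varying the frequency during a job of random size is classical. Lorch and Smith \cite{pace} minimized expected energy under a deadline and found a speed proportional to the power $-1/3$ of the probability that the job is unfinished. Our single-round problem exchanges the objective and the constraint, and its solution has the power $+1/3$. We regard that solution as a variant of theirs. Our subject is its effect on consensus.

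\subsection{Confirmation Depth of PoW Blockchains}
For constant mining rates, the fault tolerance of the longest-chain rule was determined in \cite{dembo,gazi}. Guo and Ren \cite{guoren} gave upper and lower bounds on $\varepsilon_k$ that are exponential in $k$, and showed that private mining is optimal when honest blocks have distinct heights. Cao and Guo \cite{cao} obtained exponential bounds up to the fault tolerance limit.

The closest work is that of Doger, Ulukus and Akar \cite{doger}. They let the honest rate depend on the time since the last block, and reduced the private attack with pre-mining \cite{sz} to a ruin problem. Our Lemma~\ref{lem:race} adapts this reduction and the block-counting argument of \cite{dembo,guoren}. K{\i}l{\i}\c{c} and Akar \cite{kilic} derived the idle period at the start of a round from fee incentives. In both models the honest rate rises to a positive constant, so block times have exponential tails. Here the rate is a decision variable and the cap forces it to decay. This changes the order of $\ln\varepsilon_k$ and calls for a converse over all policies.

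\section{System Model and Problem Formulation}
We use the round structure and power model of \cite{li}. We keep the mining time random, allow the frequency to vary within a round, and add an adversary.

\subsection{Federated Learning and Network Model}
The honest clients are $\mathcal U=\{1,\dots,U\}$. Round $t$ opens with a channel state $\omega(t)$, drawn independently of the past from a law $(q_\omega)$ on a finite set. A cohort $\mathbf S(t)\subseteq\mathcal U$ trains and uploads its models. All clients then mine the block that records the aggregate. We write $\Gamma_i(t)=\mathbf 1\{i\in\mathbf S(t)\}$.

As in \cite{li}, the topology must be connected (\textbf{C1}) and the cohort must have at least $m\ge1$ members (\textbf{C2}). A pair $\sigma=(\omega,\mathbf S)$ that meets both conditions is called a \emph{mode}.

\subsection{Computation and Transmission Model}
At frequency $f$, client $i$ draws power $\chi_if^3/2$. Its training needs $c_i>0$ cycles, and its upload takes time $d_i^{\rm up}(\omega)$ and energy $E_i^{\rm up}(\omega)$. If mining is to begin $\tau$ seconds into the round, the cheapest training frequency is $c_i/(\tau-d_i^{\rm up})$. Of the per-round budget $E_i^{\max}$, the part left for mining is
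\begin{equation}
e_i(\sigma,\tau)=E_i^{\max}-\mathbf 1\{i\in\mathbf S\}\Big(E_i^{\rm up}(\omega)+\frac{\chi_ic_i^3}{2(\tau-d_i^{\rm up}(\omega))^2}\Big).
\end{equation}
The permitted values of $\tau$ form a closed set $I_\sigma$ on which $\tau>d_i^{\rm up}$ and $e_i\ge0$ for all $i\in\mathbf S$. It is a half-line if the training frequencies are free and a point if they are fixed. With $\alpha$ denoting the block difficulty, define the \emph{mining budget}
\begin{equation}
B_\sigma(\tau)=\Big(\frac1\alpha\sum_{i\in\mathcal U}\Big(\frac{2e_i(\sigma,\tau)}{\chi_i}\Big)^{1/3}\Big)^3,\qquad \bar B=\sup_{\sigma,\ \tau\in I_\sigma}B_\sigma(\tau)<\infty.
\end{equation}
We discard modes in which no permitted $\tau$ has $B_\sigma(\tau)>0$.

\subsection{Mining Model}
After $s$ seconds of unsuccessful mining, client $i$ runs at a locally integrable frequency $f_i^{\rm bloc}(s)\ge0$. The mining time $Y$ satisfies
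\begin{equation}
\Pr(Y>s)=e^{-\Lambda(s)},\qquad \Lambda(s)=\int_0^s\lambda,\qquad \lambda(s)=\frac1\alpha\sum_if_i^{\rm bloc}(s).
\end{equation}
We require $\Lambda(\infty)=\infty$, so that the round ends. The cap must hold almost surely. Since $Y$ exceeds every $s$ with positive probability, this means
\begin{equation}
\textbf{C3}:\quad \frac{\chi_i}{2}\int_0^\infty f_i^{\rm bloc}(s)^3\,ds\le e_i(\sigma,\tau)\quad\text{for all }i.
\end{equation}

A \emph{policy} selects $\sigma_t$, $\tau_t$ and the frequency profiles at the start of round $t$. It may use $\omega(t)$, the entire public history and its own randomness. An uninterrupted round lasts $X_t=\tau_t+Y_t$. We write $\mathcal F_t$ for the history up to and including the decision of round $t$. A policy is \emph{stationary} if its decision is a fixed randomized function of $\omega(t)$.

\subsection{Adversary Model}
No rule for resolving forks is given in \cite{li}. We adopt the longest-chain rule, and we treat block verification as a validity check rather than a finality vote. Broadcast time is neglected, as in \cite{li}, so all honest clients hold the same chain. Round $t$ is the period during which that chain has height $t-1$.

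The adversary finds valid blocks according to an independent Poisson process of rate $a>0$. One may think of a mains-powered insider that signs fabricated models. It may extend any existing block and publish at any time. The clients adopt a published chain if it is longer than theirs, and then begin a new round. The adversary can thus cut rounds short or make the clients skip them. It may also win a tie against an honest block at the instant that block is broadcast.

The block at height $h$ is \emph{$k$-confirmed} once the adopted chain has height at least $h+k-1$. For a given policy, let
\begin{equation}
\varepsilon_k=\sup_{h\ge1}\ \sup_{\text{attacks}}\ \Pr(\text{a $k$-confirmed block at height $h$ later leaves the adopted chain}).
\end{equation}

\subsection{Problem Formulation}
Delay and participation are measured in normal operation, that is, while the adversary publishes nothing. The average delay is $\bar d=\limsup_{T}T^{-1}\sum_{t\le T}\E X_t$. Client $i$ must train in a fraction $\beta_i$ of the rounds, in the sense that
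\begin{equation}
\textbf{C4}:\quad \E\Big(n\beta_i-\sum_{t=h}^{h+n-1}\Gamma_i(t)\Big)^+\le\zeta(n)\quad\text{for all }i,h,n.
\end{equation}
Here $\zeta$ is any fixed function with $\sqrt n\le\zeta(n)=o(n)$, and no result depends on its choice.\footnote{The participation constraint of \cite{li} is printed as an upper bound, but its virtual queue $Z_i(t+1)=(Z_i(t)+\beta_i-\Gamma_i(t))^+$ enforces a lower bound. We follow the queue. The shortfall in \textbf{C4} is at most $Z_i(h+n)$, so a scheduler with bounded mean backlog satisfies \textbf{C4} for a suitable $\zeta$.} For a depth $k$ and a delay limit $d\le\infty$, the problem is
\begin{equation}
\textbf{P1}:\quad \varepsilon_k^*(d)=\inf_{\text{policies}}\varepsilon_k\qquad\text{s.t.}\quad \textbf{C1}\text{--}\textbf{C4},\qquad \textbf{C5}:\ \bar d\le d.
\end{equation}

\section{Proposed Solution to P1}
We first merge the clients into one miner, then solve a single round, and finally set aside energy for unlucky rounds.

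\begin{lemma}\label{lem:pool}
A total rate $\lambda$ can be realized under \textbf{C3} if and only if $\int_0^\infty\lambda^3\le B_\sigma(\tau)$.
\end{lemma}
\begin{IEEEproof}
Necessity is Minkowski's inequality in $L^3$. For sufficiency, take
\begin{equation}\label{eq:split}
f_i^{\rm bloc}(s)=\big(2e_i/(\chi_iB_\sigma(\tau))\big)^{1/3}\lambda(s).
\end{equation}
These frequencies sum to $\alpha\lambda$, and client $i$ spends at most $e_i\int\lambda^3/B_\sigma(\tau)$.
\end{IEEEproof}

For $b>0$, define the \emph{taper} $\lambda^b$ by
\begin{equation}
y(b)=\sqrt{\frac{27}{8b}},\qquad \lambda^b(s)=\frac{3}{2y(b)+s},\qquad \nu(b)=\lambda^b(0)=\sqrt{\frac{2b}{3}}.
\end{equation}
It has $\int(\lambda^b)^3=b$, $\Pr(Y>s)=(1+s/(2y(b)))^{-3}$ and $\E Y=y(b)$. Put $y(b)=\infty$ for $b\le0$, and $\bar\nu=\nu(\bar B)$. For $L>0$, let
\[
\varphi_L(z)=(z^{-2/3}+L^{-2/3})^{-3/2},\qquad 0<z\le\infty .
\]
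This function is increasing, is at most $\min\{z,L\}$, and increases to $z$ as $L\to\infty$. It is subadditive because $\varphi_L(z)/z$ decreases.

\begin{lemma}\label{lem:round}
(a) If $\int_0^L\lambda^3\le b$, then $\E\min\{Y,L\}\ge\varphi_L(y(b))$.

(b) If $\int_0^\infty\lambda^3\le b$ with $b>0$, then $\xi=\E Y-y(b)\ge0$ and, with $\nu=\nu(b)$,
\begin{equation}\label{eq:stab}
\Pr(Y>s)\ge(1+\nu s/3)^{-3}\exp\big(-\nu(2\xi)^{1/3}s^{2/3}\big)\quad\text{for all }s>0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:round}.
\end{IEEEproof}

Thus the taper minimizes the mean mining time. Suppose now that every round withholds a \emph{reserve} $r\ge0$ from its taper. The resulting delays are
\begin{equation}\label{eq:D}
d_\sigma(r)=\min_{\tau\in I_\sigma}\{\tau+y(B_\sigma(\tau)-r)\},\qquad
\textbf{P2}:\quad D(r)=\min_{\pi\in\Pi}\sum_\sigma\pi_\sigma d_\sigma(r),
\end{equation}
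with $0\cdot\infty=0$. The polytope $\Pi$ consists of the vectors $\pi\ge0$ with $\sum_{\mathbf S}\pi_{(\omega,\mathbf S)}=q_\omega$ for all $\omega$ and $\sum_{\sigma:\,i\in\mathbf S}\pi_\sigma\ge\beta_i$ for all $i$.

Both functions in \eqref{eq:D} are nondecreasing and continuous, with values in $(0,\infty]$. Indeed, for each finite $K$, the value $\min\{d_\sigma(r),K\}$ involves only the compact set $I_\sigma\cap[0,K]$, and \textbf{P2} is solved at one of the finitely many vertices of $\Pi$. Throughout, we assume that $\Pi$ is nonempty and that
\begin{equation}\label{eq:maj}
aD(0)<1,
\end{equation}
which says that the honest chain can outgrow the adversary.

Algorithm~\ref{alg} spends the reserve on a small nonincreasing \emph{floor} $\mu(s)\ge0$, which keeps the clients hashing after the taper has faded. We write
\[
\mu_0=\mu(0),\qquad \rho=\int_0^\infty\mu^3,\qquad \Psi(s)=\int_0^s\mu .
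\]

\begin{algorithm}
\caption{Tapered Mining with a Reserve}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A reserve $r$ with $D(r)<1/a$, and a floor $\mu$.
\STATE Find minimizers $\tau_\sigma$ and $\pi$ in \eqref{eq:D}, and set $b_\sigma=B_\sigma(\tau_\sigma)-r$.
\FOR{each round}
\STATE Observe $\omega$, draw $\mathbf S$ with probability $\pi_{(\omega,\mathbf S)}/q_\omega$, and set $\sigma=(\omega,\mathbf S)$.
\STATE Train and upload within time $\tau_\sigma$.
\STATE Mine at total rate $\lambda^{b_\sigma}(s)+\mu(s)$, shared according to \eqref{eq:split}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:feas}
Algorithm~\ref{alg} satisfies \textbf{C1}--\textbf{C4} and has $\bar d\le D(r)$, provided that
\begin{equation}\label{eq:feas}
\rho+9\bar\nu\mu_0+3\sqrt{3\bar\nu\mu_0\rho}\le r .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\int(\lambda^b)^2=3\nu(b)\le3\bar\nu$. Hence $\int(\lambda^b)^2\mu\le3\bar\nu\mu_0$, and $\int\lambda^b\mu^2\le\sqrt{3\bar\nu\mu_0\rho}$ by Cauchy--Schwarz. Expanding the cube gives $\int(\lambda^b+\mu)^3\le b+r$, which is \textbf{C3}. The $\Gamma_i(t)$ are i.i.d.\ in $t$ with mean at least $\beta_i$, so the expected shortfall in \textbf{C4} is at most $\sqrt n/2$. Finally, adding $\mu$ only shortens the mining time.
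\end{IEEEproof}

\section{Security and Complexity Analysis}
\subsection{Security Analysis}
Put $s_k=(k+1)/a$, and call a round \emph{$k$-long} if the adversary finds at least $k+1$ blocks during it. A Poisson variable with an integer mean reaches that mean with probability at least $1/2$ \cite{choi}. So, while the adversary stays silent,
\begin{equation}\label{eq:long}
\Pr(\text{round $t$ is $k$-long}\mid\mathcal F_t,\ \text{the adversary's past})\ge\tfrac12e^{-\Lambda_t(s_k)}\ge\tfrac12\exp\big(-\bar B^{1/3}s_k^{2/3}\big),
\end{equation}
where the last step is H\"older's inequality. One $k$-long round among $h,\dots,h+k-1$ lets a private fork from height $h-1$ revert block $h$ after its confirmation. This already excludes exponential security. The exact answers need the following two lemmas.

\begin{lemma}\label{lem:race}
For a stationary policy, let $(A_t)_{t\in\mathbb Z}$ be i.i.d., where $A_t$ is Poisson with the random mean $aX_t$. Let $W_k$ be the supremum of $\sum_{t\in J}(A_t-1)$ over the finite integer intervals $J\supseteq\{1,\dots,k\}$. Then
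\[
\Pr(W_k\ge1)\le\varepsilon_k\le\Pr(W_k\ge0).
\]
\end{lemma}

\begin{lemma}\label{lem:finite}
In Algorithm~\ref{alg}, let $x=1/a-D(r)$, and let $\Delta$ be the difference between the largest and smallest $d_\sigma(r)$ on the support of $\pi$. Put $\kappa=(1/(2a^2)+\Delta^2/8)/x$. Then, for every $k$,
\begin{equation}\label{eq:finite}
\varepsilon_k\le\sum_{n\ge k}n(n+1)\exp\big(-(1-\kappa\mu_0)\Psi(xn)\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix~\ref{app:race}.
\end{IEEEproof}

We begin with the policies that minimize delay.

\begin{theorem}\label{th:poly}
The minimum of $\bar d$ under \textbf{C1}--\textbf{C4} is $D(0)$, and $\varepsilon_k^*(D(0))=\Theta(k^{-2})$. More precisely:

(a) Every policy satisfying \textbf{C1}--\textbf{C4} with $\bar d\le D(0)+\eta$, $\eta\ge0$, has, for all $k$,
\begin{equation}\label{eq:lower}
\varepsilon_k\ge\tfrac14\min\{1,kp\},\qquad p=\tfrac12(1+\bar\nu s_k/3)^{-3}\exp\big(-\bar\nu(4\eta)^{1/3}s_k^{2/3}\big).
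\end{equation}

(b) Algorithm~\ref{alg} with $r=0$ and $\mu=0$ has $\bar d=D(0)$ and
\begin{equation}
\lim_{k\to\infty}k^2\varepsilon_k=\frac{16a^3\sum_\sigma\pi_\sigma y(b_\sigma)^3}{(1-aD(0))^3}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:poly}.
\end{IEEEproof}

Our main result gives the exponent of \textbf{P1} for every larger delay limit.

\begin{theorem}\label{th:main}
For every $d\in(D(0),\infty]$,
\begin{equation}\label{eq:main}
\lim_{k\to\infty}\frac{-\ln\varepsilon_k^*(d)}{k^{2/3}}=v(d):=\max_{r\ge0:\ D(r)\le\min\{d,1/a\}}\ r^{1/3}\Big(\frac1a-D(r)\Big)^{2/3}>0.
\end{equation}
The exponent is attained by Algorithm~\ref{alg} with floors that depend on $k$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The formula reflects two opposing effects. With reserve $r$, the lead built in $k$ typical rounds is erased by one stall of length $k(1/a-D(r))$. A larger reserve buys more hashing during the stall, but it slows the typical rounds and so shortens the stall that the adversary needs. A policy might try to hold a reserve only when its lead is small. The converse shows that this does not improve the exponent when every height must be protected.

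\begin{corollary}\label{cor}
With a single mode, such as a static channel and full participation,
\begin{equation}
v(\infty)=\max_{\tau\in I,\ \tau\le1/a}B(\tau)^{1/3}\Big(\frac1a-\tau\Big)^{2/3}-\frac32 .
\end{equation}
\end{corollary}
\begin{IEEEproof}
Fix $\tau$, and put $w=1/a-\tau$, $b=B-r$ and $y=y(b)\le w$. Then $b^{1/3}y^{2/3}=3/2$, and H\"older's inequality gives $r^{1/3}(w-y)^{2/3}+b^{1/3}y^{2/3}\le B^{1/3}w^{2/3}$. Equality holds at $b=\vartheta B$, $y=\vartheta w$, where $\vartheta=3/(2B^{1/3}w^{2/3})$. At the maximizing $\tau$, \eqref{eq:maj} gives $\vartheta<1$, so this choice is permitted.
\end{IEEEproof}

\begin{remark}
These results give a meaning to the quantile $p_0$ that is a free parameter in \cite{li}. With $\ell=-\ln(1-p_0)$, the mining time in that model is $\ell/\lambda$ and the cap reads $\lambda^2\ell\le B$. Its least mining time is therefore $\ell^{3/2}/\sqrt B$. This equals the true optimum $y(B)$ exactly when $p_0=1-e^{-3/2}$. Moreover, Corollary~\ref{cor} states that $v(\infty)=\ell^*-3/2$, where $\ell^*$ is the largest $\ell$ for which that model can finish a round in time $1/a$.
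\end{remark}

Theorem~\ref{th:main} tunes the policy to one depth. If users choose their own depths, one policy has to serve all of them, and slightly less is possible.

\begin{theorem}\label{th:test}
Let $d>D(0)$, and let $\psi:\mathbb N\to[0,\infty)$ be nondecreasing. Some policy satisfying \textbf{C1}--\textbf{C5} has $\varepsilon_k\le e^{-\psi(k)}$ for all large $k$ if and only if
\begin{equation}\label{eq:test}
\sum_{k\ge1}\Big(\frac{\psi(k)}{k}\Big)^3<\infty .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:test}.
\end{IEEEproof}

For example, $\exp(-k^{2/3}/(\ln k)^c)$ is attainable by one policy exactly when $c>1/3$.

\begin{remark}
Two natural remedies do not restore exponential security. If unused energy is carried over in a finite battery that is recharged between rounds, \eqref{eq:long} still holds with a larger $\bar B$. A confirmation rule that also looks at elapsed time, as in \cite{grunspan}, is defeated by a stall after confirmation. If it accepts block $h$ by depth $k$ with probability at least $1/2$, then \eqref{eq:long} for round $h+k$ gives an error of at least $\frac14\exp(-\bar B^{1/3}s_k^{2/3})$.

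Relaxing \textbf{C3} to hold in expectation does restore it. The constant rate $\sqrt B$ is then feasible and has mean mining time $1/\sqrt B<y(B)$. The $A_t$ have exponential moments, so Lemma~\ref{lem:race} and a Chernoff bound give $\varepsilon_k=e^{-\Omega(k)}$.
\end{remark}

\subsection{Complexity Analysis}
For a given $r$, the offline stage needs one scalar minimization per mode and the linear program \textbf{P2}. Evaluating \eqref{eq:main} adds a scalar search over $r$. The number of modes can be exponential in $U$, and we make no polynomial-time claim for this stage. Online, a round needs one random draw and the $U$ coefficients in \eqref{eq:split}.

\section{Numerical Results}
\subsection{Setting}
The following numbers evaluate the proved formulas and are not simulations. We take one mode with $\tau=1$\,s, $B=27/8\,{\rm s}^{-2}$ and $a=0.1\,{\rm s}^{-1}$. Then $D(0)=2$\,s, so the honest chain can grow five times as fast as the adversary's.

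\subsection{Sensitivity to the Delay Limit}
Here $v(d)=\frac32(1-(d-1)^{-2})^{1/3}(10-d)^{2/3}$ for $2<d\le1+9^{1/3}$, and $v$ is constant beyond that point. Table~\ref{tab} shows that $5\%$ more delay already buys about two thirds of the largest exponent.

\begin{table}[h]
\caption{Optimal security exponent}\label{tab}
\centering
\begin{tabular}{c|cccc}
\hline
Delay limit $d$ (s) & 2.02 & 2.10 & 2.50 & $\ge3.08$\\ \hline
$v(d)$ & 2.03 & 3.32 & 4.72 & 4.99\\ \hline
\end{tabular}
\end{table}

\subsection{Performance Comparison}
Run Algorithm~\ref{alg} with $r=15/8$ and $\mu(s)=0.04\min\{1,\sqrt{1500/s}\}$. Then $\rho=0.288$, \eqref{eq:feas} holds, $\bar d\le2.5$\,s, $x=7.5$ and $\kappa=20/3$. Lemma~\ref{lem:finite} gives
\[
\varepsilon_{200}\le\sum_{n\ge200}n(n+1)e^{-44(2\sqrt{n/200}-1)}<3\times10^{-14}.
\]
By \eqref{eq:lower}, every delay-optimal policy has $\varepsilon_k\ge k/(8(5k+6)^3)$. It needs more than $180{,}000$ confirmations for the same guarantee.

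\section{Conclusion}
We have determined what a per-round energy cap does to the permanence of a BDFL ledger. Minimizing delay leaves a reversal probability of order $k^{-2}$. Any additional delay improves this to a stretched exponential with the exact exponent \eqref{eq:main}, and no policy reaches exponential security. A designer who needs the latter under the longest-chain rule must allow unlucky rounds to draw more energy.

The analysis assumes negligible broadcast delay, a cubic power law at all frequencies, and no recharging within a round. The exact exponent with propagation delay, or with finite batteries, remains open.

\appendices
\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
(a) Let $\bar y=\E\min\{Y,L\}=\int_0^Le^{-\Lambda}$, so that $e^{-\Lambda(L)}\le\bar y/L$. By H\"older's inequality,
\[
\tfrac32\big(1-(\bar y/L)^{2/3}\big)\le\tfrac32\big(1-e^{-2\Lambda(L)/3}\big)=\int_0^L\lambda e^{-2\Lambda/3}\le b^{1/3}\bar y^{2/3}.
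\]
Since $\frac23b^{1/3}=y(b)^{-2/3}$, this rearranges to $\bar y\ge\varphi_L(y(b))$.

(b) Letting $L\to\infty$ in (a) gives $\xi\ge0$. We may assume $\xi<\infty$. Put $z=\nu e^{-\Lambda/3}$. Pointwise,
\[
|\lambda-z|^3\le(\lambda-z)^2(\lambda+2z)=\lambda^3-3\lambda z^2+2z^3 .
\]
We have $\int\lambda^3\le b=\frac32\nu^2$, $\int\lambda z^2=\frac32\nu^2$ and $\int z^3=\nu^3\E Y$. As $y(b)=3/(2\nu)$, it follows that $\int|\lambda-z|^3\le2\nu^3\xi$.

The cumulative rate of the taper is $\Lambda^b(s)=3\ln(1+\nu s/3)$, and it solves $(\Lambda^b)'=\nu e^{-\Lambda^b/3}$. Hence $(\Lambda-\Lambda^b)'\le\lambda-z$ almost everywhere on the set where $\Lambda>\Lambda^b$. Therefore
\[
\Lambda(s)-\Lambda^b(s)\le\int_0^s|\lambda-z|\le\nu(2\xi)^{1/3}s^{2/3},
\]
which is \eqref{eq:stab}.

\section{Proofs of Lemmas~\ref{lem:race} and~\ref{lem:finite}}\label{app:race}
\emph{Lemma~\ref{lem:race}, upper bound.} Give each round $t$ its own independent channel state, decision, time $X_t$ and rate-$a$ Poisson process $N_t$, started when the round starts. By the strong Markov property, this does not change the law of the execution. Even if round $t$ is cut short or skipped, the adversary finds at most $A_t=N_t(X_t)$ blocks in it.

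A reversal requires that an adopted chain $c$ of height at least $h+k-1$ be replaced by a chain $c'$ that differs from it at height $h$. Say this happens in round $j$, endpoint included. Then $c'$ has height at least $j$, and $c$ has height $j-1$ or, in a tie, $j$. In particular $j\ge h+k-1$.

Let $i<h$ be the height of the last honest block shared by $c$ and $c'$, counting the genesis block as honest. Each height carries at most one honest block, and if $c$ has height $j-1$, then height $j$ carries none. So each of the heights $i+1,\dots,j$ carries an adversarial block of $c$ or $c'$. These blocks descend from the honest block at height $i$, so they were found in rounds $i+1,\dots,j$. Thus $\sum_{t=i+1}^j(A_t-1)\ge0$ on an interval that contains $h,\dots,h+k-1$.

\emph{Lemma~\ref{lem:race}, lower bound.} The adversary mines privately. At the end of each round before round $h$, it moves to the honest tip unless it is ahead. Its lead follows the recursion $l_t=(l_{t-1}+A_t-1)^+$, so $l_{h-1}=\max_{0\le i\le h-1}\sum_{t=i+1}^{h-1}(A_t-1)$. From round $h$ on it keeps its own chain. It succeeds if $l_{h-1}+\sum_{t=h}^j(A_t-1)\ge1$ for some $j\ge h+k-1$. As $h\to\infty$, the probability of this event increases to $\Pr(W_k\ge1)$.

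\emph{Lemma~\ref{lem:finite}.} We use truncation followed by a Chernoff bound, as is standard for heavy tails \cite{nagaev}. Fix $n$, and put $u=xn$ and $\theta=\Psi(u)/u\le\mu_0$. Since $\Psi$ is concave, $\theta s\le\Psi(s)$ on $[0,u]$. In mode $\sigma$ we have $\Pr(Y>s)=e^{-\Lambda^{b_\sigma}(s)-\Psi(s)}$, and so
\[
\E\big[e^{\theta\min\{Y,u\}}\mid\sigma\big]=1+\theta\int_0^ue^{\theta s}\Pr(Y>s\mid\sigma)\,ds\le1+\theta y(b_\sigma)\le e^{\theta y(b_\sigma)}.
\]
Let $\tilde A_t=N_t(\tau_t+\min\{Y_t,u\})$. By the Poisson generating function and Hoeffding's lemma,
\[
\E(1+\theta/a)^{\tilde A_t}=\E e^{\theta(\tau_t+\min\{Y_t,u\})}\le\sum_\sigma\pi_\sigma e^{\theta d_\sigma(r)}\le e^{\theta D(r)+\theta^2\Delta^2/8}.
\]
Markov's inequality and $\ln(1+\theta/a)\ge\theta/a-\theta^2/(2a^2)$ give
\[
\Pr\Big(\sum_{t=1}^n\tilde A_t\ge n\Big)\le e^{-n\theta x(1-\kappa\theta)}\le e^{-(1-\kappa\mu_0)\Psi(xn)}.
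\]
Also $A_t=\tilde A_t$ for all $t\le n$, except with probability at most $ne^{-\Psi(xn)}$. At most $n$ intervals of length $n$ contain $\{1,\dots,k\}$. A union bound in Lemma~\ref{lem:race} now gives \eqref{eq:finite}.

\section{Proof of Theorem~\ref{th:poly}}\label{app:poly}
Let $\xi_t=\E[Y_t\mid\mathcal F_t]-y(B_{\sigma_t}(\tau_t))$, which is nonnegative by Lemmas~\ref{lem:pool} and~\ref{lem:round}. Then $\E X_t\ge\E d_{\sigma_t}(0)+\E\xi_t$. By \textbf{C4}, every limit point of the expected mode frequencies over the first $T$ rounds lies in $\Pi$. Hence
\begin{equation}\label{eq:excess}
\bar d\ge D(0)+\limsup_{T\to\infty}\frac1T\sum_{t\le T}\E\xi_t .
\end{equation}
Together with Lemma~\ref{lem:feas}, this shows that the minimum delay is $D(0)$.

(a) The bound is continuous in $\eta$, so we may assume $\bar d<D(0)+\eta$. By \eqref{eq:excess}, some window $h,\dots,h+k-1$ has $\sum_t\E\xi_t\le k\eta$. Call round $t$ \emph{fast} if $\xi_t\le2\eta$. By Markov's inequality, the window has at least $k/2$ fast rounds in expectation. By \eqref{eq:stab} and \eqref{eq:long}, a fast round is $k$-long with conditional probability at least $p$.

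Let $Q\le\varepsilon_k$ be the probability that the window contains a $k$-long round. Splitting according to the first such round,
\[
Q\ge p\sum_t\Pr(t\text{ is fast, and no earlier round of the window is $k$-long})\ge pk\big(\tfrac12-Q\big).
\]
Thus $Q\ge kp/(2+2kp)\ge\frac14\min\{1,kp\}$.

(b) Put $\gamma=1-aD(0)$ and $C=8a^3\sum_\sigma\pi_\sigma y(b_\sigma)^3$. Then $\Pr(aX_t>u)\sim Cu^{-3}$. For each fixed $\delta>0$, Poisson tail bounds show that $\Pr(A_t>u)$ lies between $\Pr(aX_t>(1+\delta)u)$ and $\Pr(aX_t>(1-\delta)u)$, up to errors exponentially small in $u$. So $\Pr(A_t>u)\sim Cu^{-3}$. Also $\E(A_t-1)=-\gamma$.

Let $\Sigma_n=\sum_{t=1}^n(A_t-1)$. Then $W_k=M+\Sigma_k+M'$, where the three terms are independent and $M,M'$ are distributed as $\sup_{n\ge0}\Sigma_n$. We use two classical facts about i.i.d.\ steps that are bounded below and have mean $-\gamma<0$ and right tail $\sim Cu^{-3}$:
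\begin{itemize}
\item $\Pr(M>u)\sim\gamma^{-1}\int_u^\infty Cs^{-3}ds=C/(2\gamma u^2)$ as $u\to\infty$ \cite{vera};
\item $\Pr(\Sigma_k+\gamma k>zk)\sim kC(zk)^{-3}$ as $k\to\infty$, for each fixed $z>0$ \cite{nagaev}.
\end{itemize}
Set $V_1=M/k$, $V_2=\Sigma_k/k+\gamma$ and $V_3=M'/k$. Each tends to zero in probability, and
\[
k^2\sum_{j=1}^3\Pr(V_j>z)\to F(z):=\frac{C}{\gamma z^2}+\frac{C}{z^3}.
\]
Fix $0<\delta<\gamma/3$. If $W_k\ge0$, then $\sum_jV_j\ge\gamma$, so one $V_j$ exceeds $\gamma-3\delta$ or two exceed $\delta$. The second event has probability $O(k^{-4})$. Conversely, consider the three disjoint events that one $V_j$ exceeds $\gamma+3\delta$ while the other two lie in $[-\delta,\delta]$. For large $k$, each implies $W_k\ge1$. By Lemma~\ref{lem:race}, all limit points of $k^2\varepsilon_k$ lie in $[F(\gamma+3\delta),F(\gamma-3\delta)]$. Letting $\delta\to0$ gives the limit $2C/\gamma^3$.

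\section{Proof of Theorem~\ref{th:main}}\label{app:main}
The function $D$ is continuous and is infinite for $r\ge\bar B$. So the maximum in \eqref{eq:main} exists, and it is positive because $D(0)<\min\{d,1/a\}$.

\subsection{Achievability}
Let $r$ be a maximizer and $x=1/a-D(r)$. Fix $\delta\in(0,1)$ and $r'>0$ with $r'(1+2\delta^3)<r$. Take
\[
\mu_0=\Big(\frac{r'}{xk}\Big)^{1/3},\qquad
\mu(s)=\begin{cases}\mu_0,&s\le xk,\\ \delta\mu_0\sqrt{xk/s},&s>xk.\end{cases}
\]
Then $\rho=r'(1+2\delta^3)<r$ and $\mu_0\to0$. By Lemma~\ref{lem:feas}, the policy satisfies \textbf{C1}--\textbf{C5} for large $k$.

With $V=r'^{1/3}(xk)^{2/3}$, we have $\Psi(xn)=V(1+2\delta(\sqrt{n/k}-1))$ for $n\ge k$. For large $k$, $2\delta(1-\kappa\mu_0)V\ge1$, and \eqref{eq:finite} gives
\[
\varepsilon_k\le e^{-(1-\kappa\mu_0)V}\sum_{n\ge k}n(n+1)e^{1-\sqrt{n/k}}=O(k^3)\,e^{-(1-o(1))V}.
\]
Letting $\delta\to0$ and $r'\to r$ shows that the lower limit in \eqref{eq:main} is at least $v(d)$.

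\subsection{Converse}
Suppose that, along a sequence $k\to\infty$, there are policies satisfying \textbf{C1}--\textbf{C5} with $\varepsilon_k\le\exp(-vk^{2/3})$, where $v>0$. We show that $v\le v(d)$. All probabilities refer to executions in which the adversary stays silent, and all limits are taken along the sequence.

Let $R_t^L=\int_L^\infty\lambda_t^3$. Call $r\ge0$ \emph{forced} if there is an integer $J$ such that
\begin{equation}\label{eq:forced}
\sup_{t>Jk}\Pr(R_t^L<r)\to0\quad\text{for every fixed }L>0.
\end{equation}
The forced values form an interval that contains $0$ and lies in $[0,\bar B]$. Let $r^*$ be its supremum. We show that a forced reserve slows the chain, and that a slow chain in turn forces a reserve. Fix a forced $r$ and its $J$.

\emph{Step 1: a forced reserve slows every window.} We claim that, for every $z\in(0,D(r))$,
\begin{equation}\label{eq:slow}
\sup_{h>Jk}\Pr\Big(\sum_{t=h}^{h+k-1}X_t<zk\Big)\to0 .
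\end{equation}
Since $\Pi$ has finitely many vertices, we can fix $L$ with $\min_{\pi\in\Pi}\sum_\sigma\pi_\sigma\varphi_L(d_\sigma(r))>z$. Let $\tilde X_t=\min\{\tau_t,L\}+\min\{Y_t,L\}\le X_t$. On the event $R_t^L\ge r$ we have $\int_0^L\lambda_t^3\le B_{\sigma_t}(\tau_t)-r$. Lemma~\ref{lem:round}(a) and subadditivity then give
\[
\E[\tilde X_t\mid\mathcal F_t]\ge\varphi_L(\tau_t)+\varphi_L\big(y(B_{\sigma_t}(\tau_t)-r)\big)\ge\varphi_L(d_{\sigma_t}(r)).
\]
The following three quantities, computed over the window, tend to zero in probability uniformly in $h>Jk$:
\begin{itemize}
\item the average of $\tilde X_t-\E[\tilde X_t\mid\mathcal F_t]$, because these are martingale differences bounded by $2L$;
\item the fraction of rounds with $R_t^L<r$, by \eqref{eq:forced} and Markov's inequality;
\item the distance from the empirical mode frequencies to $\Pi$.
\end{itemize}
For the last item, the law of large numbers for $\omega(t)$ and \textbf{C4} show that the frequencies violate the constraints defining $\Pi$ by amounts that tend to zero in probability. Compactness of the simplex turns this into a vanishing distance.

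Since $0\le\varphi_L\le L$, the three facts prove \eqref{eq:slow}. Taking expectations over consecutive windows gives $\bar d\ge z-o(1)$. Hence
\begin{equation}\label{eq:Dd}
D(r)\le d .
\end{equation}

\emph{Step 2: slow windows force a reserve.} Let $x>0$ satisfy $D(r)+x>1/a$. We claim that
\begin{equation}\label{eq:boot}
r^*\ge v^3/x^2 .
\end{equation}
Choose $z\in(0,D(r))$ and $\delta>0$ with $a(z+x)\ge1+3\delta$. For $t>(J+1)k$, put $h=t-k$. Let the adversary mine privately on the block at height $h-1$ from the start of round $h$. Let $G_t$ be the event that it holds at least $(az-\delta)k$ blocks when round $t$ starts. Its Poisson process is independent of the honest execution, so \eqref{eq:slow} gives $\Pr(G_t)\to1$ uniformly in $t$.

Condition on $\mathcal F_t$ and on the adversary's past. The event $Y_t>xk$ has probability $e^{-\Lambda_t(xk)}$. Independently, the adversary finds at least $(ax-\delta)k$ blocks in the next $xk$ seconds with probability at least $1/2$, for large $k$. If both events and $G_t$ occur, it holds more than $k$ blocks while the adopted chain still has height $t-1=h+k-1$. Publishing them reverts the $k$-confirmed block $h$. Therefore
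\[
\E\big[\mathbf 1_{G_t}e^{-\Lambda_t(xk)}\big]\le2\varepsilon_k\le2e^{-vk^{2/3}}.
\]
For any $v'\in(0,v)$, Markov's inequality now gives
\[
\Pr\big(\Lambda_t(xk)\le v'k^{2/3}\big)\le1-\Pr(G_t)+2e^{-(v-v')k^{2/3}}\to0,
\]
uniformly in $t>(J+1)k$. On the other hand, H\"older's inequality gives, for every fixed $L$,
\[
\Lambda_t(xk)\le\bar B^{1/3}L^{2/3}+(R_t^L)^{1/3}(xk)^{2/3}.
\]
So every value in $[0,v'^3/x^2)$ is forced, with $J+1$ in place of $J$. Letting $v'\to v$ proves \eqref{eq:boot}.

\emph{Step 3: conclusion.} Step 2 with $r=0$ and $x=1/a$ shows that $r^*>0$. Put $x^*=\sqrt{v^3/r^*}>0$. By \eqref{eq:boot}, for each forced $r$, every $x>\max\{0,1/a-D(r)\}$ satisfies $x\ge x^*$. Hence $D(r)\le1/a-x^*$. Let $r\uparrow r^*$ here and in \eqref{eq:Dd}. By continuity, $D(r^*)\le\min\{d,1/a-x^*\}$, and so
\[
v=(r^*)^{1/3}(x^*)^{2/3}\le(r^*)^{1/3}\big(1/a-D(r^*)\big)^{2/3}\le v(d).
\]

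\section{Proof of Theorem~\ref{th:test}}\label{app:test}
We use Hardy's inequalities \cite[Theorems 326 and 328]{hlp}. For nonnegative $g_j$ and $g$,
\[
\sum_{n\ge1}\Big(\frac1n\sum_{j\le n}g_j\Big)^3\le\frac{27}{8}\sum_jg_j^3,\qquad
\int_0^\infty\Big(\int_s^\infty\frac{g(z)}{z}\,dz\Big)^3ds\le27\int_0^\infty g^3 .
\]

\emph{Necessity.} Let $g_j=\E\int_{(j-1)/a}^{j/a}\lambda_1$. The inequalities of H\"older and Jensen give $\sum_jg_j^3\le\bar B/a^2$. By \eqref{eq:long} for round $1$ and Jensen's inequality, $\varepsilon_k\ge\frac12\exp(-\sum_{j\le k+1}g_j)$. Thus $\psi(k)\le\ln2+\sum_{j\le k+1}g_j$ for large $k$, and the first Hardy inequality gives \eqref{eq:test}.

\emph{Sufficiency.} Choose $r>0$ with $D(r)<\min\{d,1/a\}$, and let $x=1/a-D(r)$. Define $H(z)=2\psi(\lfloor z/x\rfloor)+\sqrt z$ for $z\ge x$, and $H(z)=0$ for $z<x$. Then $H$ is nondecreasing, and $\int(H(z)/z)^3dz<\infty$ by \eqref{eq:test}. Put
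\[
\tilde\mu(s)=\int_s^\infty H(z)z^{-2}\,dz\ \ge\ H(s)/s .
\]
This function is nonincreasing. It lies in $L^3$ by the second Hardy inequality, and so it tends to zero.

Take the floor $\mu=\min\{\delta,\tilde\mu\}$. By dominated convergence, $\rho\to0$ as $\delta\to0$. Fix $\delta>0$ so small that \eqref{eq:feas} holds and $\kappa\delta\le1/2$. For large $n$,
\[
\Psi(xn)\ge xn\,\mu(xn)=xn\,\tilde\mu(xn)\ge2\psi(n)+\sqrt{xn}.
\]
For large $k$, Lemma~\ref{lem:finite} then gives
\[
\varepsilon_k\le e^{-\psi(k)}\sum_{n\ge k}n(n+1)e^{-\sqrt{xn}/2}\le e^{-\psi(k)} .
\]

\end{document}
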